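# Every stable marriage procedure is easy to manipulate on a constant fraction of profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable marriage procedure takes complete preference lists from $n$ men and $n$ women and returns a matching that no man and woman would jointly abandon. All such procedures can be manipulated, but Pini, Rossi, Venable and Walsh showed that manipulating some of them is NP-hard. They asked whether a procedure can also be hard to manipulate on average.

We give a negative answer for uniformly random preferences. There is an absolute constant $c>0$ such that, for all large $n$ and every stable marriage procedure, at least a fraction $c$ of all profiles contain an agent who gets a strictly better partner by moving at most two names in his or her list. No list is truncated, and the manipulation is found with polynomially many calls to the procedure. Voting rules satisfy no such bound, since a rule like plurality is manipulable on a vanishing fraction of profiles.

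## 1 Introduction

In the stable marriage problem, each of $n$ men and $n$ women ranks all members of the other gender. The task is to pair them so that no man and woman prefer each other to their partners. Gale and Shapley [7] showed that this can always be done, and stable matchings are now used to place doctors in hospitals and pupils in schools.

The participants need not tell the truth. Roth [20] proved that every procedure returning a stable matching sometimes rewards a lie. Following an idea from voting [3], Pini, Rossi, Venable and Walsh [17] proposed computational complexity as a defence. They designed procedures, including gender neutral ones, that are NP-hard to manipulate. They left open whether this protection can extend from the worst case to typical profiles.

The question is delicate because lists must be complete. An agent who may declare partners unacceptable can force his or her best stable partner. An agent who may only reorder names has no such threat. Moreover, a random profile has stable matchings ranging from very good for the men to very good for the women [18]. A procedure can therefore try to punish a suspicious report by favouring the other gender. Embedding Roth's example in a large market shows only that an inverse polynomial fraction of profiles is manipulable.

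Our main contribution is that no procedure makes easy manipulation rare. For all large $n$ and every stable marriage procedure, a constant fraction of all profiles contain an agent who gains by moving at most two names (Theorem 2). We assume nothing about the procedure except stability. It need not be gender neutral, peer indifferent or efficiently computable.

Our second contribution is a structural result used in the proof. In a random profile, the men's total dissatisfaction determines the dissatisfaction of most individuals up to a constant factor. For a given total, one small set of exceptional agents serves for all the stable matchings (Theorem 1).

## 2 Background

### 2.1 Stable matchings

A *profile* gives each of $n$ men and $n$ women a strict order on the other gender. A man and a woman *block* a perfect matching if each prefers the other to his or her partner. A matching is *stable* if no pair blocks it.

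We use two standard facts [8].

- Given stable matchings $\lambda$ and $\mu$, assign each man the better of his two partners. The result is a stable matching, their *meet*, in which each woman has the worse of her two partners. The *join* is defined with the genders exchanged.
- The pairs on which $\lambda$ and $\mu$ differ form alternating cycles. On each cycle, all the men prefer one of the matchings and all the women prefer the other.

### 2.2 Manipulation

A *stable marriage procedure* $f$ maps each profile to one of its stable matchings. A *move* takes one name out of a list and reinserts it elsewhere. A profile is *easily manipulable* under $f$ if some agent, by making at most two moves in his or her list, obtains a partner who is strictly better according to the original list.

### 2.3 Random profiles

We generate a uniformly random profile by giving each agent an independent uniform *cost* in $[0,1]$ for each member of the other gender. Lower costs are preferred. The procedure sees only the resulting orders.

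In a matching, let $x_m$ and $y_w$ be the costs of man $m$ and woman $w$ for their partners. Put
$$S=\sum_m x_m,\qquad T=\sum_w y_w .$$
The *normalised cost* of a man is $nx_m/S$, and that of a woman is $Sy_w$.

Throughout, $L=\ln n$, and $C$ denotes an absolute constant that may change from line to line. An event holds *with overwhelming probability* if it fails with probability $n^{-\omega(1)}$.

## 3 Stable matchings of a random profile

A procedure may select any stable matching, so we need estimates that hold for all of them. The first follows the calculations of Knuth [11] and Pittel [18, 19].

**Lemma 1.** *For large $n$, the expected number of stable matchings is at most $n^2$. With overwhelming probability, every stable matching satisfies:*

*(a) $S,T\ge 0.9L$ and $n/2\le ST\le 2n$;*

*(b) $x_m\le L^2/T$ and $y_w\le L^2/S$ for all $m$ and $w$;*

*(c) for every $r\ge1$, at most $Cn/r+2L^2$ agents have normalised cost at most $1/r$, and at most $Cne^{-r/4}+2L^2$ have normalised cost at least $r$.*

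*Proof.* Fix a matching $\mu$ and its costs. A pair outside $\mu$ blocks exactly when its two costs lie in the rectangle $[0,x_m]\times[0,y_w]$. The probability of stability is therefore
$$\prod_{(m,w)\notin\mu}(1-x_my_w)\le\prod_w e^{-(S-x_{\mu(w)})y_w}.\tag{1}$$
Integrating the right side over the women's costs gives $\prod_m\varphi(S-x_m)$, where $\varphi(s)=(1-e^{-s})/s$. Since $0\le-\varphi'(s)/\varphi(s)\le\min(1,1/s)$, this product is at most $e^2\varphi(S)^n$.

The density of $S$ is at most $s^{n-1}/(n-1)!$. Summing over the $n!$ matchings, the expected number of stable matchings with $S\in ds$ is at most
$$e^2n(1-e^{-s})^n\,ds/s .$$
Its integral is at most $n^2$ over $[0,n]$, and is $n^{-\omega(1)}$ over $[0,0.9L]$.

Under the right side of (1), and given the men's costs, the $y_w$ are independent exponential variables with rates in $[S-1,S]$, conditioned to be at most 1. For $S\ge0.9L$, Chernoff bounds give the claims about $ST$ and about the women with conditional failure probability $n^{-\omega(1)}$. In (c) it suffices to consider integers $r\le n$. Exchanging the genders gives the remaining claims. $\Box$

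Next we show that any two stable matchings are almost comparable. Put $K=\sqrt n\,L^3$.

**Lemma 2.** *With overwhelming probability, for all stable $\lambda$ and $\mu$, either at most $K$ men prefer $\lambda$ or at most $K$ men prefer $\mu$.*

*Proof.* Choose two matchings that differ on $d$ men. Assign each cycle to class 1, in which the men are to prefer $\lambda$, or to class 2. Summing $2^{\#\text{cycles}}$ over the permutations of $d$ points gives $(d+1)!$, so there are at most $n!\binom nd(d+1)!$ choices. We consider those with more than $K$ men in each class.

Write a man's two costs as $x_m$ and $x_m+\alpha_m$, and a woman's as $y_w$ and $y_w+\beta_w$. The gaps are nonnegative, and are zero for agents with the same partner in both matchings. In this proof $S,T,\alpha,\beta$ denote the four sums, and $\alpha^{(i)},\beta^{(i)}$ the sums over class $i$.

We may assume that $\lambda$, $\mu$, their meet and their join satisfy Lemma 1. Then $1\le S,T\le n$ and $ST\le2n$.

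A pair in neither matching must avoid two rectangles. Their union has area
$$x_my_w+x_m\beta_w+\alpha_my_w,$$
plus $\alpha_m\beta_w$ if $m$ and $w$ lie in different classes. By Lemma 1, this area is at most $4L^4/n$. Including the at most $2n$ matched pairs in the product thus costs a factor of at most $e^{8L^4}$. The probability of our choice is at most
$$e^{8L^4}\int\exp\big(-ST-S\beta-T\alpha-\alpha^{(1)}\beta^{(2)}\big).$$

Integrating over the $2d$ gaps gives $e^{-ST}(ST)^{-d}\,\mathbb E\,e^{-\Gamma_1\Gamma_2/(ST)}$, where each $\Gamma_i$ is a sum of more than $K$ independent standard exponentials. Both sums exceed $K/2$ except with probability $e^{-\Omega(K)}$. The expectation is therefore at most $e^{-L^6/9}$.

The remaining integral is at most
$$\frac1{((n-1)!)^2}\int_1^n\!\!\int_1^n(ST)^{n-1-d}e^{-ST}\,dT\,dS\le\frac{L\,(n-d)!}{((n-1)!)^2}.$$
Multiplying by the number of choices gives $n^2(d+1)Le^{8L^4-L^6/9}$. The sum over $d$ is $n^{-\omega(1)}$. $\Box$

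Call an agent *$(s,r)$-regular* if both of the following hold.

- In every stable matching with $S\ge s$, the agent's cost is at least $s/(rn)$ for a man, and at most $r/s$ for a woman.
- In every stable matching with $S\le s$, the agent's cost is at most $rs/n$ for a man, and at least $1/(rs)$ for a woman.

**Theorem 1.** *With overwhelming probability, for all $s>0$ and $r\ge1$, all but $Cn/r+CL^2$ agents are $(s,r)$-regular.*

*Proof.* Assume the conclusions of Lemmas 1 and 2. Fix a stable $\nu$. Consider the stable matchings that differ from $\nu$ by improving the partners of at most $K$ men and changing no other man's partner. We claim that together they improve at most $KL^2$ men.

Suppose not. Select at most $n$ of these matchings that together improve all the men concerned, and let $D_i$ be their sets of improved men. For some $k$, there is a set $Y$ of at least $KL/2$ men, each lying in at least $k$ and fewer than $2k$ of the $D_i$.

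Form two independent random subfamilies, including each set with probability $1/(4k)$. Each subfamily covers a given member of $Y$ with probability between $1/5$ and $1/2$. So the number of members of $Y$ covered by the first and not by the second has mean at least $|Y|/10$. By the Efron–Stein inequality, its variance is at most
$$\frac2{4k}\sum_i|D_i\cap Y|^2\le K|Y|.$$
By Chebyshev's inequality it exceeds $K$ with probability $1-o(1)$, and likewise with the subfamilies exchanged. The meets of the two subfamilies then contradict Lemma 2. This proves the claim.

Now suppose that some stable matching has $S\ge s$. We show that the meet of all such matchings has $S\ge s/3$.

By Lemma 1, any $KL^2$ men account for an $o(1)$ fraction of $S$. By Lemma 2, the meet of two stable matchings therefore has $S$ at least $1-o(1)$ times the smaller of their two values. Take the meet one matching at a time. If $S$ never falls below $s/2$, we are done. Otherwise let $\nu$ be the first partial meet at which it does, so that $S(\nu)=(1/2-o(1))s$.

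If $\mu$ is stable and $S(\mu)\ge s$, then more than $K$ men prefer $\nu$ to $\mu$. Hence at most $K$ prefer $\mu$. By the claim, the full meet differs from $\nu$ on at most $KL^2$ men, and so has $S\ge s/3$.

This meet bounds the men's costs from below, and the women's from above, in every stable matching with $S\ge s$. Applying Lemma 1(c) to it gives the first condition of regularity. Exchanging the genders and using Lemma 1(a) gives the second. $\Box$

## 4 Planting a conflict

### 4.1 Four agents

Our manipulations come from a familiar configuration [21].

**Example 1.** Arrange $m_1,w_1,m_2,w_2$ in a circle, in this order. Each ranks the next agent first and the previous agent second. One stable matching gives both men their first choices, and the other gives both women theirs.

If $m_1$ could refuse $w_2$, he would marry his first choice $w_1$. If $w_2$ could refuse $m_2$, she would marry her first choice $m_1$. A procedure cannot satisfy them both.

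In a large market, an agent can imitate a refusal by moving a name far down the list. The procedure can respond by choosing a matching with a different value of $S$, in which outsiders break up the four agents. We will show that it cannot do this consistently. To that end, we plant the example in a random profile one cost at a time.

Fix a large integer $h$. From now on, $O(\cdot)$ and $o(\cdot)$ may depend on $h$, but $C$ may not. A *slot* is an integer
$$\theta\in[\ln L-h-2,\ L-\ln L+h+1].$$
For a slot $\theta$, put
$$\xi=e^{\theta-h}/n,\qquad\eta=e^{-\theta-h},\qquad\zeta=\max(\xi,\eta).$$
Let $\delta_z$ be $\xi$ for a man $z$ and $\eta$ for a woman. If $\theta$ is at distance $j$ from the nearer end of its range, then
$$\xi\eta=e^{-2h}/n,\qquad e^{-h}/\sqrt n\le\zeta\le e^{2-j}/L.\tag{2}$$

Divide each gender into two fixed halves, one for each of its two roles in Example 1. A *quadruple* $q=(m_1,w_1,m_2,w_2)$ takes one agent from each half. It has eight *entries*, namely the costs that its members assign to each other. The *prescribed interval* of an entry of $z$ is $(\delta_z,2\delta_z]$ for the next agent in the circle and $(2\delta_z,3\delta_z]$ for the previous one. Let $F$ be the set of all eight entries.

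A *planting* at slot $\theta$ consists of three independent objects:

- a uniformly random profile $Q$, whose costs we call the *original* costs;
- a uniformly random quadruple;
- a uniformly random value in each prescribed interval.

For $A\subseteq F$, let $Q_A$ be $Q$ with the entries in $A$ replaced by their new values. The *mass* of an event $E$, which may depend on the slot, is
$$\langle E\rangle=\sum_\theta\Pr\nolimits_\theta(E).$$

### 4.2 Counting copies

A quadruple is a *copy* of $A$ in a profile if its entries in $A$ lie in their prescribed intervals. Let $E_A$ be the expected number of copies in a uniformly random profile. Let $N$ be the number of copies divided by $E_A$. For a role $z$ and a set $U$ of agents, let $N(z\in U)$ count, with the same normalisation, the copies whose agent in role $z$ lies in $U$. These quantities depend on $A$ and $\theta$.

If $U$ is a function of the profile, then
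$$\Pr\nolimits_\theta\big(z\in U(Q_A)\big)=\mathbb E\,N(z\in U),\tag{3}$$
where the expectation is over a uniformly random profile. Also let $\rho(i)$ be the number of copies with agent $i$ in role $z$, divided by its expectation. It is the density of $(Q_A,z)$ with respect to $(Q,z)$.

Call $A$ *open* if one of the four man–woman pairs has no entry in $A$. The pairs with entries then form a forest. Call $z$ *loose* in $A$ if no pair containing $z$ has both its entries in $A$. This implies $|A|\le6$. Put $v=\zeta$ if $|A|=7$, and $v=\zeta^2$ if $|A|\le6$.

**Lemma 3.** *Let $A\ne F$.*

*(a) The expected number of ordered pairs of copies sharing an agent is $O(vE_A^2)$. In particular, $\operatorname{Var}N=O(v)$.*

*(b) If $A$ is open and $z$ is loose, then $\operatorname{Var}\rho(i)=O(\zeta)$.*

*(c) If $A$ is open, then with probability $1-O(1/n)$ we have $N(z\in U)\le D\sqrt{|U|/n}$ for all $U$. Here $D=C$ if $z$ is loose, and $D=Ce^{3h}$ otherwise.*

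*Proof.* Compare overlapping quadruples with disjoint ones. Each shared agent multiplies the number of choices by at most $C/n$. Each shared pair multiplies the probability that both are copies by at most $1/(\xi\eta)=e^{2h}n$.

(a) If $j\le3$ agents are shared, they span at most $j-1$ pairs. These terms contribute $O(E_A^2/n)$. Identical quadruples contribute $E_A$, and $1/E_A=O(\zeta^{8-|A|})$ by (2).

(b) Fix the agent $i$. If $j\ge1$ further agents are shared, then at most $j$ pairs with entries are shared. Fewer than $j$ pairs contribute $O(1/n)$. If there are exactly $j$, one of them contains $i$. It has only one entry in $A$, so its factor is at most $e^{2h}n\zeta$, and the contribution is $O(\zeta)$.

(c) The same count gives $\mathbb E\rho(i)^2\le Ce^{6h}$ in general, while (b) gives $1+o(1)$ for loose $z$.

The average of $\rho(i)^2$ over $i$ has variance $O(1/n)$. To see this, expand the variance over quadruples $q_1,q_2$ with a common agent in role $z$, and $q_3,q_4$ likewise. Only terms in which the two groups meet contribute, say with $q_3$ meeting $q_1\cup q_2$. Add the quadruples in order. Each has fewer previously constrained pairs than previously seen agents, since $A$ is open. So $q_2$ and $q_4$, each of which has one prescribed repetition, contribute factors $O(1)$, while $q_3$ contributes $O(1/n)$.

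Chebyshev's inequality and Cauchy–Schwarz now give the claim. $\Box$

When $A$ is not open, its copies may involve few agents. We must show that no stable matching can treat many of these agents unusually. A *tail* of a matching is the set of men, or of women, whose cost lies below, or above, some threshold. A matching has $O(n)$ tails.

**Lemma 4.** *Let $A\ne F$, and fix a slot and a role $z$. There is a random variable $\varepsilon\ge0$ with $\mathbb E\varepsilon=O(\sqrt{Lv})$ such that*
$$N(z\in U)\le8D\sqrt{|U|/n}+\varepsilon$$
*for every tail $U$ of every stable matching, with $D$ as in Lemma 3.*

*Proof.* A matching omits at least one of the pairs $(m_1,w_1)$ and $(m_2,w_1)$ of any copy. Fix one of these two types of pair, $e$. Let $A'$ be the open set obtained by removing the entries of $e$ from $A$.

For each pair $(i,j)$ of type $e$, let $\chi_{ij}$ indicate that its costs satisfy the removed conditions. Let $p=\mathbb E\chi_{ij}$. Let $g_{ij}(U)$ be the number of copies of $A'$ through $(i,j)$ with $z\in U$, divided by $E_A$. Write $g_{ij}$ when $z$ is unrestricted. These weights do not depend on the costs of pairs of type $e$.

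Put $\tau=\sqrt{v/L}$. By Lemma 3(a), the pairs with $g_{ij}>\tau$ contribute in expectation at most
$$\tau^{-1}\,\mathbb E\sum_{i,j} g_{ij}^2\chi_{ij}=O(\sqrt{Lv}).$$
We include their whole contribution in $\varepsilon$.

For the other pairs, fix a matching. Condition on its stability, on its costs, which we may assume satisfy Lemma 1, and on the costs of all pairs not of type $e$. Its tails and all the weights are now determined. For unmatched pairs, the $\chi_{ij}$ are independent, with means at most $p/(1-x_iy_j)\le2p$.

The weights are at most $\tau$. So by a Chernoff bound, the sum of $g_{ij}(U)\chi_{ij}$ over these unmatched pairs exceeds
$$4p\sum_{i,j} g_{ij}(U)+5\tau L$$
with probability at most $n^{-5}$. Summing over tails and using the bound on the expected number of stable matchings, this happens anywhere with probability $O(n^{-2})$.

The quantity $p\sum g_{ij}(U)$ is $N(z\in U)$ for $A'$, which Lemma 3(c) bounds. Add the bounds for the two types of pair, and include $10\tau L$ in $\varepsilon$. The exceptional events have probability $O(1/n)$. On them we put $\varepsilon=N$, which adds $O(n^{-1/2})$ to its mean by Cauchy–Schwarz. $\Box$

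### 4.3 Offsets

Fix a procedure $f$. The *offset* of $Q_A$ is the integer
$$d=\lfloor\ln S(f(Q_A))\rfloor-\theta .$$
We use three further terms.

- $Q_A$ is *central* if $|d|\le h$.
- An agent $z$ is *moderate* in $Q_A$ if his or her cost in $f(Q_A)$ lies in $(3\delta_z,e^{2h}\delta_z]$.
- $Q_A$ is *pinned* if, in $f(Q_A)$, some man of the quadruple has cost above $\xi$ and some woman of the quadruple has cost above $\eta$.

**Lemma 5.** *Let $A\ne F$, and let $h$ be sufficiently large.*

*(a) For any set $\mathcal B$ of profiles and any fixed $d$, the event that $Q_A$ lies in $\mathcal B$ and has offset $d$ has mass at most $\Pr(\mathcal B)+o(1)$. If $|d|\le h$, its mass is $\Pr(\mathcal B)+o(1)$.*

*(b) If $z$ is loose, the event that exactly one of "$z$ is moderate" and "$Q_A$ is central" holds has mass at most $C+o(1)$.*

*(c) If $|A|\le6$, the event that $Q_A$ is pinned but not central has mass at most $C\ln h+o(1)$.*

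*(d) If $\Pr(\mathcal B)=o(1)$, the event that $Q_A$ is pinned and lies in $\mathcal B$ has mass $o(1)$.*

*Proof.* We evaluate masses by (3). For a given profile, each offset corresponds to at most one slot. Profiles violating Lemma 1, and the additive terms $2L^2$ in that lemma, contribute $o(1)$ throughout.

(a) By (2) and Lemma 3(a), $\sum_\theta\mathbb E|N-1|=o(1)$. By Lemma 1(a), every offset with $|d|\le h$ does correspond to a slot.

(b) On this event, the normalised cost of $z$ is at most $1/r$ or at least $r$, where $r=e^{|h-|d||}/9$. By Lemmas 1(c) and 4, offset $d$ contributes at most $Ce^{-|h-|d||/2}$, apart from the terms $\varepsilon$. These bounds sum to an absolute constant. Since $|A|\le6$, (2) gives $\sum_\theta\mathbb E\varepsilon=o(1)$.

(c) If $Q_A$ is pinned and $|d|=h+j$ with $j\ge1$, one of the four agents has normalised cost at least $e^{j-1}$. Apart from the terms $\varepsilon$, these offsets contribute at most
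$$Ce^{3h}\exp(-e^{j-1}/8).\tag{4}$$
For large $h$, the sum of (4) over $j>2\ln h$ is at most 1. The terms $\varepsilon$ again sum to $o(1)$. For $j\le2\ln h$, use (a).

(d) Fix $k$. The offsets with $|d|\le h+k$ contribute $o(1)$ by (a). Each slot within distance $k$ of an end of the range contributes at most $\Pr(\mathcal B)+\mathbb E|N-1|=o(1)$.

For the other slots and offsets, use (4). On these slots the means of $\varepsilon$ sum to $O(e^{-k/2})$, by (2). The total is $O(e^{-k/2})+o(1)$, and $k$ is arbitrary. $\Box$

## 5 Manipulating an arbitrary procedure

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$ and every stable marriage procedure $f$ for $n$ men and $n$ women with complete strict lists, at least a fraction $c$ of all profiles are easily manipulable under $f$.*

*Proof.* Suppose not. Then there are procedures, for a sequence of $n\to\infty$, whose sets $\mathcal B$ of easily manipulable profiles have probability $o(1)$.

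We first find many plantings in which no partial profile $Q_A$ lies in $\mathcal B$. We then show that their complete profiles $Q_F$ do lie in $\mathcal B$. Finally, we show that these complete profiles cannot be concentrated on a small set.

**Step 1: partial plantings.** For $A\ne F$, let $V_A$ be the event that:

- $Q_A\notin\mathcal B$; and
- if $|A|\le6$, then $Q_A$ is central and every agent of the quadruple with no entry in $A$ is moderate in $Q_A$.

An agent with no entry in $A$ is loose. So Lemma 5(a,b) gives $\langle V_\emptyset\rangle\ge2h-C-o(1)$. We claim that for every nonempty $A\ne F$,
$$\Big\langle\Big(\bigcap_{A'\subsetneq A}V_{A'}\Big)\setminus V_A\Big\rangle\le C\ln h+o(1).\tag{5}$$

Write $A-z$ for $A$ without the entries of $z$. If $V_{A-z}$ holds, then $z$ is moderate in $Q_{A-z}$ and cannot gain by changing this profile to $Q_A$. Hence
$$\text{the partner of }z\text{ in }f(Q_A)\text{ has original cost above }3\delta_z.\tag{6}$$
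In particular, the cost of $z$ in $f(Q_A)$ exceeds $\delta_z$.

Suppose first that $A$ contains entries of both genders. Then (6) shows that $Q_A$ is pinned, and parts (d), (c) and (b) of Lemma 5 give (5).

Now suppose that all entries in $A$ belong to one gender. Remove one entry, belonging to an agent $z$, and call the result $A'$. Then $A'$ is open, and all four agents are loose in both $A$ and $A'$.

Let $H_A$ be the event that $Q_A$ is central and outside $\mathcal B$. By Lemma 5(b), it suffices to bound $\langle H_{A'}\setminus H_A\rangle$ by $C+o(1)$. By Lemma 5(a), both $H_A$ and $H_{A'}$ have mass $2h+1+o(1)$. We may therefore bound $\langle H_A\setminus H_{A'}\rangle$ instead.

Assume $H_A$. Discarding mass $C+o(1)$, assume also that $z$ is moderate in $Q_A$, with cost $b$. For any profile $R$, let $b^*(R,z)$ be the least cost, measured in $R$, that $z$ can obtain with at most one move. Then
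$$b^*(Q_{A'},z)=b.$$
Indeed, one move leads from $Q_{A'}$ to $Q_A$. Conversely, any list within one move of $z$'s list in $Q_{A'}$ is within two moves of the list in $Q_A$. It therefore yields a partner whose cost in $Q_A$ is at least $b>3\delta_z$. Such a cost is not a planted value, so it is the same in $Q_{A'}$.

For a given pair $(R,z)$, at most $2h+1$ slots put $b^*(R,z)$ in the moderate range. By Lemma 3(b), the cases with $Q_{A'}\in\mathcal B$ thus have mass at most
$$(2h+1)\Pr(\mathcal B)+\sum_\theta O(\sqrt\zeta)=o(1).$$
If $Q_{A'}\notin\mathcal B$, the cost of $z$ in $f(Q_{A'})$ equals $b^*(Q_{A'},z)$, so $z$ is moderate there. By Lemma 5(b), $Q_{A'}$ is then central, apart from mass $C+o(1)$. This proves (5).

Call a planting *quiet* if $V_A$ holds for every $A\ne F$, and the original value of each of the eight entries exceeds $e^{2h}\delta_z$, where $z$ is its owner. The last condition fails with mass $\sum_\theta O(\zeta)=o(1)$. There are only 255 sets $A$. We can therefore fix $h$, as an absolute constant, so that quiet plantings have mass at least $h$ for all large $n$.

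**Step 2: complete plantings.** Take a quiet planting and put $P=Q_F$. Let $P^m$ be $P$ with the original cost of $m_1$ for $w_2$ restored. Let $P^w$ be $P$ with the original cost of $w_2$ for $m_2$ restored. By (6), in each of $f(P)$, $f(P^m)$ and $f(P^w)$, the cost of each agent $z$ of the quadruple is either a planted value or above $3\delta_z$.

In $P^m$, the man $m_1$ can obtain cost at most $e^{2h}\xi$ by reporting his original list. Since $P^m\notin\mathcal B$, he is not married to $w_2$ in $f(P^m)$. It follows that $m_2$ and $w_2$ are married, as they would otherwise block. Then $m_1$ and $w_1$ are married for the same reason. Symmetrically, $f(P^w)$ marries $w_1$ to $m_2$ and $w_2$ to $m_1$.

In $f(P)$, the man $m_1$ has nobody better than $w_1$, and $w_2$ has nobody better than $m_1$. They cannot both have these partners. So one of them gains with a single move, and $P\in\mathcal B$.

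We also need a restriction on all the stable matchings of $P$. Let $F_i$ be $F$ without the two entries of the pair $(m_i,w_1)$, for $i=1,2$. Every stable matching of $P$ omits one of these pairs. Raising the costs of an omitted pair preserves stability. So the matching is stable, with the same costs, in $Q_{F_1}$ or $Q_{F_2}$.

Let $\Delta\ge2h$ be a constant. Call a quiet planting *valid* if $m_1$ and $w_2$ are $(s,e^{\Delta/2})$-regular in both $Q_{F_1}$ and $Q_{F_2}$, for each $s\in\{e^{\theta\pm\Delta},e^{\theta\pm3\Delta}\}$.

The sets $F_i$ are open, and in a quiet planting the profiles $Q_{F_i}$ are central. By (3), Theorem 1 and Lemma 3(c), the quiet plantings that are not valid have mass at most
$$Che^{3h}e^{-\Delta/4}+o(1).$$
Fix $\Delta$ so that valid plantings have mass at least $h/2$. Their mass is at most $2h+1$, because $Q$ is central.

For a valid planting, regularity gives two facts about every stable matching of $P$.

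- **(R1)** If $m_1$ has cost above $\xi$ and $w_2$ has cost above $\eta$, then $|\ln S-\theta|<\Delta$.
- **(R2)** If $|\ln S-\theta|\le3\Delta$, then $m_1$ has cost at least $e^{\theta-4\Delta}/n$ and $w_2$ has cost at least $e^{-\theta-4\Delta}$.

The matchings $f(P^m)$ and $f(P^w)$ are stable in $P$, since the agent whose entry changes prefers his or her partner to the name concerned. Thus (R1) applies to all three of $f(P)$, $f(P^m)$ and $f(P^w)$.

**Step 3: counting the complete profiles.** The expected number $E_F$ of copies of $F$ is the same in every slot, and tends to $e^{-8h}/16$. For a profile $P$, define
$$\psi(P)=\frac1{E_F}\sum_\theta\ \sum_{q\text{ a copy of }F\text{ at }\theta}\Pr(\text{the planting is valid}\mid P,\theta,q).$$
The probability is over the eight original costs. For a uniformly random $P$, Step 2 gives
$$h/2\le\mathbb E\psi\le2h+1,\qquad\psi(P)>0\ \Rightarrow\ P\in\mathcal B.$$
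We show that $\mathbb E\psi^2=O(1)$.

A quadruple is a copy at no more than one slot. The terms with identical quadruples therefore contribute at most $\mathbb E\psi/E_F=O(1)$.

Two distinct quadruples that share an agent involve more pairs than agents, and each pair satisfies its conditions with probability $O(1/n)$. Summed over both slots, these terms contribute $O(L^2/n)$.

The remaining terms describe a random profile in which two disjoint quadruples $q$ and $q'$ are planted at slots $\theta$ and $\theta'$. Each planting is required to be valid in the presence of the other. Applying (R1) to $f(P)$ for both plantings gives $|\theta-\theta'|<2\Delta$.

Now let $P^m$ refer to the first planting and $P^w$ to the second. Let $Z$ be $P$ with both changes: the original costs of $m_1$ for $w_2$ and of $w_2'$ for $m_2'$ are restored.

By (R1) for the second planting, $f(P^w)$ has $|\ln S-\theta|<3\Delta$. By (R2) for the first, it gives $m_1$ cost at least $e^{\theta-4\Delta}/n$. But $P^w\notin\mathcal B$, and $m_1$ can change $P^w$ to $Z$ with one move, which only raises one of his costs. So in $f(Z)$ he belongs to
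$$U=\{\text{men with cost at least }e^{\theta-4\Delta}/n\}.$$
The same argument, starting from $P^m$, shows that in $f(Z)$ the woman $w_2'$ belongs to
$$U'=\{\text{women with cost at least }e^{-\theta'-4\Delta}\}.$$

Only seven entries of each quadruple are planted in $Z$, so Lemmas 3 and 4 apply. Let $N$ and $N'$ be the corresponding normalised counts, at slots $\theta$ and $\theta'$. As in (3), the remaining terms sum to at most
$$\sum_{|\theta-\theta'|<2\Delta}\mathbb E\big[N(m_1\in U)\,N'(w_2'\in U')\big],$$
where $Z$ is now uniformly random. The product is at most
$$\min\{N(m_1\in U),\,N'(w_2'\in U')\}+N|N'-1|+N'|N-1|.$$
By Lemma 3(a), Cauchy–Schwarz and (2), the last two terms contribute $o(1)$.

For the minimum, put $t=\ln S(f(Z))$. If $\theta>t$, Markov's inequality gives $|U|=O(ne^{t-\theta})$. If $\theta\le t$, it gives $|U'|=O(ne^{\theta-t})$, using Lemma 1(a). By Lemma 4 and (2), the total contribution is at most
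$$O\Big(\mathbb E\sum_\theta e^{-|\theta-t|/2}+\sum_\theta\sqrt{L\zeta}\Big)=O(1).$$

Hence $\mathbb E\psi^2=O(1)$. By Cauchy–Schwarz,
$$\Pr(\mathcal B)\ge\frac{(\mathbb E\psi)^2}{\mathbb E\psi^2},$$
which is bounded away from zero. This contradicts $\Pr(\mathcal B)=o(1)$. $\Box$

Each agent has $O(n^4)$ lists within two moves of the truth. Trying them all gives one deterministic manipulation scheme that works against every procedure. It makes $O(n^5)$ calls to $f$ and, on a constant fraction of profiles, returns an agent and a profitable lie. If $f$ runs in polynomial time, so does the scheme. In particular, it applies to the NP-hard procedures of [17].

## 6 Related work

The closest work is [17]. Besides its hardness results, it gives a manipulation that succeeds against every procedure on profiles of a special form, without estimating their frequency. In Theorem 2, the profiles and the successful lies may depend on the procedure. Endriss [4] strengthened Roth's theorem, but this too is a statement about the existence of a manipulable profile.

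For the Gale–Shapley algorithm, Teo, Sethuraman and Tan [23] compute an optimal reordering in polynomial time. Vaish and Garg [24] and Shen, Deng and Tang [22] show that moving one name suffices. The frequency of manipulation is studied experimentally in [23] and, for colleges, in [2]. These results concern deferred acceptance only.

Few agents can manipulate when lists are short [9, 13] or a random market is unbalanced [1], essentially because few agents have several stable partners. In our setting a typical agent has many [12]. Kupfer [14] determines the effect on average ranks when one woman manipulates Gale–Shapley in this setting and may truncate her list.

For voting, quantitative Gibbard–Satterthwaite theorems [6, 10, 16] give inverse polynomial lower bounds on the frequency of manipulation. With a fixed number of candidates and $n$ voters, plurality is manipulable on only an $O(n^{-1/2})$ fraction of profiles. Theorem 2 is a quantitative form of Roth's theorem whose bound does not decay with $n$.

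Among our tools, Lemma 1 is a version of known estimates [11, 18, 19]. Integrals for two stable matchings appear in [15, 19]. The logarithmic loss in the first part of the proof of Theorem 1 parallels Fox's bipartite analogue of Dilworth's theorem [5].

## 7 Conclusions

We have shown that, for uniformly random complete preferences, no stable marriage procedure can use computational complexity to make manipulation rare. On a constant fraction of profiles, a search through very small lies finds a profitable one.

The theorem lets the manipulator depend on the profile. For a uniformly chosen agent it guarantees success with probability only $c/(2n)$, and it does not say that every existing manipulation is easy to find. Our constant is also very small. We have not proved that the fraction of manipulable profiles tends to one under every procedure, and this is the main remaining question. It would also be interesting to know which correlated distributions of preferences satisfy the same bound.
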